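\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\def\N{\mathcal N}
\def\cS{\mathcal S}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{How Often Is Often Enough? Sharp Update Thresholds for Asynchronous Non-Convex Consensus ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how rarely the nodes of a network may update in the asynchronous consensus ADMM of Kumar, Jain, and Rajawat. Their theorem requires a positive update frequency, and a penalty that grows as the frequency falls. Here the penalty is independent of the frequency, and the pause between updates may grow like $t^\gamma$ at time $t$. On every semialgebraic problem, all limit points are shown to be stationary when $\gamma\le1/3$. For every $\gamma>1/3$, this fails for some polynomial on a box. More precisely, for objectives with \L ojasiewicz exponent $\theta\in[1/2,1)$, stationarity of all limit points is guaranteed exactly when $\gamma<1/(1+2\theta)$, and convergence of the whole sequence exactly when $\gamma<1-\theta$. Exact conditions are also given for general smooth losses, together with a tight rate for the objective values. The counterexamples need no delays and exist for arbitrarily large penalties.
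\end{abstract}

\section{Introduction}
Nodes in sensor and robotic networks often save energy by skipping their share of a distributed computation. Kumar, Jain, and Rajawat \cite{kjr}, building on \cite{hong}, designed a version of the alternating direction method of multipliers (ADMM) that permits this. It needs no fusion center, and accepts non-convex losses and old gradients. Their main result \cite[Theorem 1]{kjr} states that successive differences of the iterates vanish and that all limit points are stationary. It assumes that node $k$ updates in a fraction $f_k>0$ of the slots of each window of a fixed length. Its penalty condition implies
\begin{equation}\label{old}
\rho_k>L_k\max\{7,\ |\N_k|T_k^2/f_k\},
\end{equation}
where $L_k$ is a Lipschitz constant, $\N_k$ is the neighborhood of the node, and $T_k$ bounds its delay.

A fixed bound on the pauses is also the usual hypothesis for other deterministic non-convex block methods \cite{bt,cannelli,zhou,xuyin}. Such a bound fails for a node whose duty cycle decays, or whose sleep times have unbounded support. For strictly convex costs, growing pauses have long been allowed \cite{tb,kiwiel}. It is therefore natural to ask how fast the pauses may grow in the non-convex case.

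This work answers the question for the unmodified proximal algorithm of \cite{kjr}. Suppose that every node updates within $B(t)$ slots of time $t$. The first contribution is a convergence theorem for unbounded $B$, under the single penalty condition $\rho_k>(2T_k+3/2)L_k$. It contains \cite[Theorem 1]{kjr}. The second contribution is a set of counterexamples that match its conditions on $B$. Table \ref{tab} summarizes both.

\begin{table}[h]
\centering
\caption{Admissible growth of the pauses}\label{tab}
\begin{tabular}{llll}
\hline
Problem class & Conclusion & Holds if & Can fail with\\
\hline
General & some limit point is stationary & $\sum_tB(t)^{-2}=\infty$ & any other $B$\\
General & all limit points are stationary & $B$ is bounded & any other $B$\\
Exponent $\theta$ & all limit points are stationary & $B=o(t^{1/(1+2\theta)})$ & $B=O(t^{1/(1+2\theta)})$\\
Exponent $\theta$ & the iterates converge & $B=O(t^\gamma)$, $\gamma<1-\theta$ & $B=O(t^{1-\theta})$\\
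Semialgebraic & all limit points are stationary & $B=O(t^{1/3})$ & $B=O(t^\gamma)$, any $\gamma>1/3$\\
Semialgebraic & the iterates converge & $B=t^{o(1)}$ & $B=O(t^\gamma)$, any $\gamma>0$\\
\hline
\end{tabular}
\end{table}

Sec. \ref{sec:prob} states the problem. Sec. \ref{sec:alg} recalls the algorithm, discusses related work, and gives the convergence results. Sec. \ref{sec:sharp} states the matching negative results, and Sec. \ref{sec:conc} concludes. Proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:prob}
\subsection{Partially separable form}
Let $1,\dots,K$ be the nodes of an undirected graph, and let $\N_k$ consist of $k$ and its neighbors. Node $k$ owns a vector $z_k$. For $z=(z_1,\dots,z_K)$, write $P_kz=(z_j)_{j\in\N_k}$. The problem is to minimize
\begin{equation}\label{prob}
F(z):=g(z)+\sum_{k=1}^K\phi_k(z_k),\qquad g(z):=\sum_{k=1}^Kg_k(P_kz).
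\end{equation}
Here $\phi_k$ equals a finite convex function $h_k$ on a set $\cX_k$, and equals $+\infty$ elsewhere. Let $\cX=\prod_k\cX_k$. For $z\in\cX$, define
\[
\res(z):=\operatorname{dist}\Big(0,\ \nabla g(z)+\prod_k\partial\phi_k(z_k)\Big).
\]
The point $z$ is \emph{stationary} if $\res(z)=0$.

The consensus form of \eqref{prob} gives node $k$ a copy $x_k=(x_{kj})_{j\in\N_k}$ of $P_kz$ and a multiplier $y_k$. Its first-order conditions are
\begin{equation}\label{kkt}
x_k=P_kz,\qquad y_k=-\nabla g_k(x_k),\qquad \sum_{k\in\N_j}y_{kj}\in\partial\phi_j(z_j).
\end{equation}
The last condition includes the normal cone of $\cX_j$, which is omitted in \cite{kjr} but is needed on the boundary.

\subsection{The \L ojasiewicz exponent}
The problem is said to have \emph{exponent} $\theta\in[1/2,1)$ if, for every $\bar z\in\cX$, there is a constant $C$ with
\begin{equation}\label{kl}
F(z)-F(\bar z)\le C\res(z)^{1/\theta}\qquad\text{for all $z\in\cX$ near $\bar z$.}
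\end{equation}
Under the assumptions below, $\cX$ is compact, $F$ is continuous on $\cX$, and $\res$ is lower semicontinuous. Thus \eqref{kl} is automatic unless $\bar z$ is stationary.

\subsection{Examples}
\textbf{Example 1.} Suppose that $F$ is semialgebraic. By \cite{bdl}, each stationary point $\bar z$ has a neighborhood on which $|F-F(\bar z)|^\theta\le C\res$ for some $\theta<1$. The stationary points in that neighborhood share the value $F(\bar z)$, so the same inequality serves for them. By compactness, the problem has an exponent $\theta<1$. This covers the cooperative localization problem of \cite{kjr} on a box, with distances smoothed as $(\|z_k-z_j\|^2+\epsilon)^{1/2}$.

\textbf{Example 2.} If $g$ is a possibly indefinite quadratic and every $\phi_k$ is polyhedral, the problem has exponent $1/2$ \cite{lipong}.

\section{Distributed Asynchronous ADMM with Rare Updates}\label{sec:alg}
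\subsection{The algorithm and its schedule}
The algorithm starts from $z^0\in\cX$ and arbitrary $x^0,y^0$. In slot $t$, a possibly empty set $\cS^t$ of nodes updates. Each $j\in\cS^t$ computes
\begin{equation}\label{zup}
z_j^{t+1}=\arg\min_u\ \phi_j(u)+\sum_{k\in\N_j}\Big(\langle y_{kj}^t,x_{kj}^t-u\rangle+\frac{\rho_k}2\|x_{kj}^t-u\|^2\Big),
\end{equation}
while $z_j^{t+1}=z_j^t$ for $j\notin\cS^t$. Then, for every $k$,
\begin{align}
x_k^{t+1}&=P_kz^{t+1}-\rho_k^{-1}\big(\nabla g_k(P_kz^{[t+1]_k})+y_k^t\big),\label{xup}\\
y_k^{t+1}&=y_k^t+\rho_k\big(x_k^{t+1}-P_kz^{t+1}\big).\label{yup}
\end{align}
The index $[t]_k\in\{0,\dots,t\}$ identifies the gradient that node $k$ uses. This is Algorithm 2 of \cite{kjr}.

A nondecreasing function $B$ with positive integer values is a \emph{gap bound} if, for all large $t$, every node belongs to one of $\cS^t,\dots,\cS^{t+B(t)-1}$. Progress will be measured by
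\[
\Lambda(t):=\sum_{s=0}^{t-1}B(s)^{-2}.
\]
All results concern a single run, so the schedule may be random or may depend on the iterates.

\begin{rem}
Rates for an inexact extension of this algorithm with bounded delays appear in \cite{krp}. For problems of the form \eqref{prob}, a primal method is shown in \cite{cannelli} to converge linearly under an error bound. Convergence of the whole sequence under \L ojasiewicz-type inequalities is proved for block methods in \cite{zhou,xuyin}. These three works assume bounded pauses. Unbounded \emph{delays} are treated in \cite{shy,wu} with step sizes adjusted to the delays, which is a different question from unbounded pauses at a fixed step size.

The closest antecedent for growing pauses is the quasi-cyclic order of Tseng and Bertsekas \cite{tb}, introduced for strictly convex costs. The condition $\Lambda(t)\to\infty$ is their condition, written per slot. The convex statement in Theorem \ref{thm1}(a) is in the spirit of free-steering relaxation \cite{kiwiel}, and is included for contrast. The analysis uses a Lyapunov function with memory, as in \cite{shy}, and a recursion of the type in \cite{ab}. Non-convergent cycling of coordinate methods goes back to Powell \cite{powell}, whose examples use exact minimization. The thresholds $1/(1+2\theta)$, $1-\theta$, and $1/3$, and the matching constructions, appear to be new.
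\end{rem}

\subsection{Convergence analysis}
Call slot $s$ \emph{$k$-active} if $\cS^s\cap\N_k\ne\emptyset$.

\begin{assumption}\label{a1}
Each $g_k$ is continuously differentiable, and $\nabla g_k$ is $L_k$-Lipschitz on $P_k\cX$. Each $\cX_k$ is nonempty, convex, and compact.
\end{assumption}
\begin{assumption}\label{a2}
Every node updates infinitely often. For all $k$ and $t$, at most $T_k$ of the slots $s$ with $[t]_k\le s<t$ are $k$-active.
\end{assumption}
\begin{assumption}\label{a3}
For every $k$, $\rho_k>(2T_k+3/2)L_k$.
\end{assumption}

The age condition in Assumption \ref{a2} follows from the bound $t-[t]_k\le T_k$ of \cite{kjr}. It also lets a node keep its gradient through an arbitrarily long sleep during which its neighborhood is frozen. Assumption \ref{a3} follows from \eqref{old}, and involves neither the update frequency nor the degree.

For $T_k=0$ the constant $3/2$ is exact. Indeed, take one node with $g(z)=Lz^2/2$ on $[-1,1]$ and $\rho=3L/2$. Then $z^t=(-1)^t$, $x^t=-z^t/3$, $y^t=-Lz^t$ is a run of the algorithm.

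Write $\Delta^t=z^{t+1}-z^t$. Given a gap bound valid from a slot $t_0\ge2$ on, set $B_m=B(t_m)$ and $t_{m+1}=t_m+B_m$. Epoch $m$ consists of the slots $t_m\le t<t_{m+1}$. Below, $C$ and $\kappa$ denote positive constants that do not depend on $t$ or $m$.

\begin{lem}\label{lem1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] There are $\sigma>0$ and numbers $V^t\ge F(z^t)$ such that $V^t-V^{t+1}\ge\sigma\|\Delta^t\|^2$ for $t\ge2$, and $V^t-F(z^t)\to0$.
\item[(b)] Given a gap bound, there are numbers $\lambda_m\ge\sum_{t_m\le t<t_{m+1}}\|\Delta^t\|$ such that
\begin{gather}
V^{t_m}-V^{t_{m+1}}\ge\frac{\sigma\lambda_m^2}{2B_m},\label{epoch}\\
\res(z^{t_{m+1}})\le C\lambda_m,\qquad V^{t_{m+1}}-F(z^{t_{m+1}})\le C\lambda_m^2.\label{resid}
\end{gather}
\end{enumerate}
\end{lem}

Lemma \ref{lem1} is proved in Appendix \ref{app:lem}. It leads to the main convergence result.

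\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold. In (b)--(d), let $B$ be a gap bound.
\begin{enumerate}
\item[(a)] The values $F(z^t)$ converge to a limit $F^\star$, and the successive differences of $x^t$, $y^t$, and $z^t$ tend to zero. A limit point $(x,y,z)$ satisfies \eqref{kkt} if and only if $z$ is stationary. If $g$ is convex, every limit point of $z^t$ minimizes $F$.
\item[(b)] It holds that $\min_{s\le t}\res(z^s)^2\le C/\Lambda(t)$. If $\Lambda(t)\to\infty$, some limit point is stationary. If $B$ is bounded, all limit points are stationary.
\item[(c)] If the problem has exponent $\theta$, then
\begin{equation}\label{rate}
F(z^t)-F^\star\le V^t-F^\star\le
\begin{cases}C\Lambda(t)^{-1/(2\theta-1)},&\theta>1/2,\\ Ce^{-\kappa\Lambda(t)},&\theta=1/2.\end{cases}
\end{equation}
If moreover $B(t)=o(t^{1/(1+2\theta)})$, all limit points are stationary.
\item[(d)] If the problem has exponent $\theta$ and $B(t)=O(t^\gamma)$ with $0\le\gamma<1-\theta$, then $\sum_t\|\Delta^t\|<\infty$ and the iterates converge to a solution $(x^\star,y^\star,z^\star)$ of \eqref{kkt}. The distance $\|z^t-z^\star\|$ is $O(t^{-(1-\theta-\gamma)/(2\theta-1)})$ if $\theta>1/2$, and $O(\exp(-\kappa t^{1-2\gamma}))$ if $\theta=1/2$.
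\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:thm1}. Part (a) and the last statement of (b) recover \cite[Theorem 1]{kjr}. The threshold in (c) comes from comparing two quantities. By \eqref{epoch}, moving a fixed distance within an epoch uses up an amount of $V$ of order at least $1/B$. By \eqref{rate}, the amount left is of order at most $(B^2/t)^{1/(2\theta-1)}$. Such moves must therefore stop when $B^{1+2\theta}=o(t)$.

\begin{rem}
Suppose that the successive sleep times of each node are identically distributed, with a finite moment of order $q$ and arbitrary dependence. By the Borel--Cantelli lemma, the $n$-th sleep time is almost surely $o(n^{1/q})$. Hence there is a gap bound $B(t)=o(t^{1/q})$. For semialgebraic problems, a third moment thus makes all limit points stationary almost surely, and moments of all orders make the iterates converge.
\end{rem}

\section{Sharpness of the Thresholds}\label{sec:sharp}
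This section shows that the conditions on $B$ cannot be relaxed by using fresh gradients or larger penalties. All examples have a complete graph with at most eight nodes, scalar variables in intervals, $h_k=0$, $g_k=g/K$, and $T_k=0$. They satisfy Assumptions \ref{a1} and \ref{a2}, with Lipschitz constants independent of the penalties. Assumption \ref{a3} therefore holds once the penalties are large.

\begin{theorem}\label{thm2}
For any penalties with $\sum_k\rho_k\ge2$, the following hold.
\begin{enumerate}
\item[(a)] For every nondecreasing $B$ with $\sum_tB(t)^{-2}<\infty$, there are a quadratic $g$ and a run with gap bound $B$ that has no stationary limit point.
\item[(b)] For every nondecreasing unbounded $B$, there are a $C^\infty$ function $g$ and a run with gap bound $B$ that has a non-stationary limit point.
\item[(c)] For every $\theta\in[1/2,1)$, there are a problem with exponent $\theta$ and a run with gap bound $O(t^{1/(1+2\theta)})$ that has a non-stationary limit point.
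\item[(d)] For every $\theta\in[1/2,1)$, there are a problem with exponent $\theta$ and a run with gap bound $O(t^{1-\theta})$ for which $z^t$ does not converge.
\item[(e)] For every $\theta\in(1/2,1)$ and $\gamma\in(0,1/2)$, there are a problem with exponent $\theta$ and a run with gap bound $O(t^\gamma)$ such that $F(z^t)-F^\star=\Theta(t^{-(1-2\gamma)/(2\theta-1)})$, matching \eqref{rate}.
\end{enumerate}
In (c)--(e), $g$ is a polynomial whenever $1/(1-\theta)$ is an integer.
\end{theorem}

The proof is given in Appendix \ref{app:thm2}. Its main device uses three nodes. Two of them could lower the objective by moving together. The third moves slowly back and forth, so that each of the two has a nearly vanishing partial derivative when its turn comes. Descent is thereby slowed by a factor of order $B^2$, although every node updates within $B$ slots.

\begin{cor}
Under Assumptions \ref{a1}--\ref{a3}, a gap bound $O(t^\gamma)$, $\gamma\ge0$, guarantees stationarity of all limit points on all semialgebraic problems if and only if $\gamma\le1/3$. A gap bound $t^{o(1)}$ guarantees convergence of the iterates on all such problems, whereas $O(t^\gamma)$ does not for any $\gamma>0$.
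\end{cor}
\begin{IEEEproof}
Example 1 gives an exponent $\theta<1$, so $1/(1+2\theta)>1/3$ and $1-\theta>0$. The positive statements follow from Theorem \ref{thm1}(c),(d). The negative ones follow from Theorem \ref{thm2}(c),(d) with $\theta=1-1/p$ and $p$ a large integer.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
Asynchronous proximal consensus ADMM tolerates update frequencies that decay to zero, with no increase in its penalties. The admissible decay has been determined for stationarity and for convergence, in terms of the \L ojasiewicz exponent. The thresholds are worst-case statements, and independent random schedules may tolerate more. The best penalty constant for $T_k\ge1$ and the majorized variant of \cite{kjr} are not addressed here.

\appendices
\section{Proof of Lemma \ref{lem1}}\label{app:lem}
The copies and multipliers are first eliminated. By \eqref{xup} and \eqref{yup}, for $t\ge1$,
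\begin{equation}\label{elim}
y_k^t=-\nabla g_k(P_kz^{[t]_k}),\qquad x_k^t=P_kz^t+(y_k^t-y_k^{t-1})/\rho_k.
\end{equation}
Define $R_j=\sum_{k\in\N_j}\rho_k$ and $e_k^t=\nabla g_k(P_kz^t)+2y_k^t-y_k^{t-1}$. The optimality condition of \eqref{zup} becomes
\begin{equation}\label{incl}
v_j^t:=-\nabla_jg(z^t)+\sum_{k\in\N_j}[e_k^t]_j-R_j\Delta_j^t\ \in\ \partial\phi_j(z_j^{t+1}),\qquad j\in\cS^t.
\end{equation}
This is a delayed block form of the forward-reflected-backward step of \cite{mt}.

Let $d_{k,0}^t=\|P_k\Delta^t\|$. For $1\le i\le T_k+1$, let $d_{k,i}^t=\|P_k\Delta^s\|$, where $s$ is the $i$-th most recent $k$-active slot before $t$. Set $d_{k,i}^t=0$ if there is no such slot. The vector $P_kz$ changes only in $k$-active slots. For $t\ge2$, Assumptions \ref{a1} and \ref{a2} therefore give
\begin{equation}\label{stale}
\|\nabla g_k(P_kz^t)+y_k^t\|\le L_k\sum_{i=1}^{T_k}d_{k,i}^t,\qquad
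\|y_k^t-y_k^{t-1}\|\le L_k\sum_{i=1}^{T_k+1}d_{k,i}^t.
\end{equation}
Hence $\|e_k^t\|\le L_k\sum_{i=1}^{T_k+1}\pi_{k,i}d_{k,i}^t$, where $\pi_{k,i}=2$ for $i\le T_k$ and $\pi_{k,T_k+1}=1$. These weights sum to $2T_k+1$.

\begin{IEEEproof}[Proof of Lemma \ref{lem1}(a)]
By convexity, $\phi_j(z_j^{t+1})-\phi_j(z_j^t)\le\langle v_j^t,\Delta_j^t\rangle$ for $j\in\cS^t$. Add the quadratic upper bound for each $g_k$, and use $\sum_jR_j\|\Delta_j^t\|^2=\sum_k\rho_k(d_{k,0}^t)^2$. With $A^t$ the set of $k$ for which $t$ is $k$-active, this yields
\begin{align}
F(z^{t+1})-F(z^t)&\le\sum_{k\in A^t}\Big[\|e_k^t\|d_{k,0}^t-\big(\rho_k-\tfrac{L_k}2\big)(d_{k,0}^t)^2\Big]\nonumber\\
&\le\sum_{k\in A^t}\Big[\frac{L_k}2\sum_{i=1}^{T_k+1}\pi_{k,i}(d_{k,i}^t)^2-\big(\rho_k-(T_k+1)L_k\big)(d_{k,0}^t)^2\Big].\label{desc}
\end{align}
Define
\[
\sigma=\min_k\frac{\rho_k-(2T_k+3/2)L_k}{T_k+2},\qquad
\mu_{k,i}=\sum_{l=i}^{T_k+1}\Big(\frac{L_k\pi_{k,l}}2+\sigma\Big),\qquad
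V^t=F(z^t)+\sum_k\sum_{i=1}^{T_k+1}\mu_{k,i}(d_{k,i}^t)^2.
\]
For $k\in A^t$, the memory shifts: $d_{k,i+1}^{t+1}=d_{k,i}^t$. For other $k$, it is unchanged. Since $\mu_{k,1}=(T_k+1/2)L_k+(T_k+1)\sigma$, \eqref{desc} implies
\begin{equation}\label{lyap}
V^t-V^{t+1}\ge\sigma\sum_{k\in A^t}\sum_{i=0}^{T_k+1}(d_{k,i}^t)^2 .
\end{equation}
The terms with $i=0$ sum to at least $\|\Delta^t\|^2$, because $k\in\N_k$.

As $F$ is bounded on $\cX$, it follows that $\Delta^t\to0$. Each $k$ has infinitely many active slots, so
\[
H^t:=\sum_k\sum_{i=1}^{T_k+1}(d_{k,i}^t)^2\to0 .
\]
Finally, $0\le V^t-F(z^t)\le CH^t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem1}(b)]
Let $\lambda_m=\sqrt{H^{t_m}}+\sum_{t_m\le t<t_{m+1}}\|\Delta^t\|$. Epoch $m$ contains a $k$-active slot for every $k$. At the first one, the memory of $k$ is the same as at $t_m$. Summing \eqref{lyap} and applying the Cauchy--Schwarz inequality gives
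\[
V^{t_m}-V^{t_{m+1}}\ge\sigma\Big(H^{t_m}+\sum_{t_m\le t<t_{m+1}}\|\Delta^t\|^2\Big)\ge\frac{\sigma\lambda_m^2}{B_m+1},
\]
which implies \eqref{epoch}.

For $t_m\le t\le t_{m+1}$ and $i\ge1$, the entry $d_{k,i}^t$ either was in memory at $t_m$ or comes from a step of the epoch. It is thus at most $\lambda_m$. Consequently $\|e_k^t\|\le C\lambda_m$ and $H^{t_{m+1}}\le C\lambda_m^2$, and the second bound in \eqref{resid} follows.

For each $j$, let $t$ be its last update in the epoch. Then $v_j^t\in\partial\phi_j(z_j^{t_{m+1}})$. Since $\|z^{t_{m+1}}-z^t\|\le\lambda_m$, \eqref{incl} gives $\|\nabla_jg(z^{t_{m+1}})+v_j^t\|\le C\lambda_m$. This proves the first bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}
\begin{IEEEproof}[Proof of (a)]
By Lemma \ref{lem1}(a), $V^t$ decreases to a limit $F^\star$, $F(z^t)\to F^\star$, and $\Delta^t\to0$. In particular, $F=F^\star$ at all limit points. Since $H^t\to0$, \eqref{elim} and \eqref{stale} give $y_k^t+\nabla g_k(P_kz^t)\to0$ and $x_k^t-P_kz^t\to0$. The statements on successive differences and on \eqref{kkt} follow.

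Now let $g$ be convex and $z^{s_n}\to\bar z$. Put $I=\{j:-\nabla_jg(\bar z)\in\partial\phi_j(\bar z_j)\}$, and suppose that $I$ omits a node. Let $s_n'\ge s_n$ be the first slot in which a node outside $I$ updates. Along a subsequence, a fixed $j\notin I$ updates in slot $s_n'$, and $z^{s_n'}\to z'$. The points $z'$ and $\bar z$ agree outside $I$, so
\[
0=F(z')-F(\bar z)\ge g(z')-g(\bar z)-\langle\nabla g(\bar z),z'-\bar z\rangle .
\]
Thus $z'$ minimizes the convex function $g-\langle\nabla g(\bar z),\cdot\rangle$, and $\nabla g(z')=\nabla g(\bar z)$. Passing to the limit in \eqref{incl} along $s_n'$ gives $j\in I$, a contradiction. Hence $\bar z$ is stationary, and so minimizes $F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
By \eqref{epoch}, $\sum_m\lambda_m^2/B_m<\infty$. Since $B$ is nondecreasing,
\begin{equation}\label{clock}
\Lambda(t)\le t_0+1+\sum_{i<m}\frac1{B_i}\qquad\text{for }t_m\le t<t_{m+1}.
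\end{equation}
With \eqref{resid}, this gives the residual bound. If $\Lambda(t)\to\infty$, then $\liminf\lambda_m=0$, so a subsequence of $z^{t_{m+1}}$ converges to a stationary point.

Every iterate of epoch $m$ is within $\lambda_m$ of $z^{t_{m+1}}$. Hence all limit points are stationary whenever $\lambda_m\to0$. Writing $E_m=V^{t_m}-F^\star\ge0$, \eqref{epoch} shows that this is the case if
\begin{equation}\label{crit}
B_mE_m\to0 .
\end{equation}
Since $E_m\to0$, \eqref{crit} holds for bounded $B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Cover the compact set of limit points by finitely many neighborhoods from \eqref{kl}. Then $F(z^t)-F^\star\le C\res(z^t)^{1/\theta}$ for all large $t$. By \eqref{resid}, $E_{m+1}\le C(\lambda_m^{1/\theta}+\lambda_m^2)$ for large $m$. This implies $E_{m+1}\le C\lambda_m^{1/\theta}$: for $\lambda_m\le1$ because $1/\theta\le2$, and for $\lambda_m>1$ because $E_{m+1}\le E_0$.

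With $\alpha=2\theta-1$, \eqref{epoch} now yields
\[
E_m\ge(1+u_m)E_{m+1},\qquad u_m=\kappa E_{m+1}^{\alpha}/B_m .
\]
It may be assumed that every $E_m$ is positive. The numbers $u_m$ are bounded. If $\alpha=0$, then $\log E_m-\log E_{m+1}\ge\kappa'/B_m$ for some $\kappa'>0$. If $\alpha>0$, then
\[
E_{m+1}^{-\alpha}-E_m^{-\alpha}\ge E_{m+1}^{-\alpha}\big(1-(1+u_m)^{-\alpha}\big)\ge\kappa'/B_m .
\]
Summation, \eqref{clock}, and the monotonicity of $V^t$ prove \eqref{rate}.

Let $B(t)=o(t^{1/(1+2\theta)})$. If $\theta>1/2$, then $\Lambda(t)\ge t/B(t)^2$ gives
\[
B_mE_m\le C\big(B_m^{1+2\theta}/t_m\big)^{1/(2\theta-1)}\to0 .
\]
If $\theta=1/2$, then $\Lambda(t)/\log t\to\infty$, so $E_m$ decays faster than every power of $t_m$. In both cases \eqref{crit} holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (d)]
Here $\Lambda(t)\ge\kappa t^{1-2\gamma}$. By Lemma \ref{lem1}(a),
\[
\sum_{s=t}^{2t-1}\|\Delta^s\|\le\sqrt{t\,(V^t-F^\star)/\sigma}.
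\]
By \eqref{rate}, the right side is $O(t^{-(1-\theta-\gamma)/(2\theta-1)})$ if $\theta>1/2$, and $O(\exp(-\kappa t^{1-2\gamma}))$ if $\theta=1/2$. Summing over $t,2t,4t,\dots$ proves finite length and the stated rates. Since $1-\theta\le1/(1+2\theta)$, part (c) shows that the limit is stationary. The convergence of $x^t$ and $y^t$ follows from the proof of (a).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm2}}\label{app:thm2}
Let $\eta=1/\sum_k\rho_k\le1/2$. In all runs below, slots $0$ and $1$ are idle, one node updates at a time, and each update is preceded by an idle slot. At an update, \eqref{elim} then gives $e_k^t=0$. Thus \eqref{incl} reduces to the projected coordinate step
\[
z_j\leftarrow\Pi_{\cX_j}\big(z_j-\eta\,\partial_jg(z)\big).
\]
Any sequence of $n$ such steps fits into $2n$ slots, and further idle slots may be added freely.

\subsection{A slow cycle}
A \emph{cell} consists of three nodes with variables $a,b\in[0,1]$ and $c\in[0,3]$. They enter $g$ only through
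\[
G_w(a,b,c)=\frac wp\,a^p+c\,(b-a),\qquad p\ge1,\quad w\in[1,2].
\]
For non-integer $p$, read $a^p$ as $|a|^p$ outside the box. With $\delta=wa^{p-1}$, the three steps before projection are
\[
a\leftarrow a-\eta(\delta-c),\qquad b\leftarrow b-\eta c,\qquad c\leftarrow c+\eta(a-b).
\]
The cell is \emph{ready at level} $\eps>0$ if $\eps\le a-b\le2\eps$ and $0\le\eta c\le4\eps$. This condition does not involve $w$.

\begin{lem}\label{cycle}
Let a cell be ready at level $\eps$, let $w$ be held fixed, and let $\delta$ be the current value of $wa^{p-1}$. Suppose that
\[
\eps'\ge\eps/2,\qquad \max\{\eps,\eps'\}\le\min\{\eta\delta,a\}/16 .
\]
Then there is a sequence of at most $4\delta/(\eta\eps)$ steps, called a cycle, that updates all three nodes and leaves the cell ready at level $\eps'$. It lowers $a$ by an amount in $[\eps+\eps',2(\eps+\eps')]$. Throughout the cycle, $0\le c\le\delta$ and $|a-b|\le2\max\{\eps,\eps'\}$.
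\end{lem}
\begin{IEEEproof}
Let $d=a-b$. The quantity $D=\eta(\delta-c)-d$ is the value that $b-a$ would have after a step of $a$. Initially $\eta\delta\ge D\ge\eta\delta-6\eps>2\eps'$. Each step of $c$ lowers $D$ by $\eta^2d\in[\eta^2\eps,\eps']$. Update $c$ until $D\le2\eps'$ for the first time. Then $D>\eps'$, so $c<\delta$, and at most $\delta/(\eta\eps)$ steps were used. Now update $a$. This makes $d':=b-a\in[\eps',2\eps']$ and lowers $a$ by $d+d'$.

Next, $D'=\eta c-d'$ is the value that $a-b$ would have after a step of $b$. At this moment $D'=\eta\delta-d-2d'>2\eps'$. Each step of $c$ lowers $D'$ by $\eta^2d'\in[\eta^2\eps',\eps'/2]$. Update $c$ until $D'\le2\eps'$ for the first time, which takes at most $\delta/(\eta\eps')$ steps. Then $D'>\eps'$ and $0<\eta c=D'+d'\le4\eps'$. One step of $b$ now leaves the cell ready at level $\eps'$.

The number of steps is at most $2+3\delta/(\eta\eps)\le4\delta/(\eta\eps)$. The variables $a$ and $b$ only decrease, and end at most $2\eps+4\eps'$ below the initial $a$, so they stay positive. Also $0\le c\le\delta\le2$. Hence no projection alters a step.
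\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm2}(a)}
Take one cell with $p=w=1$, so that $g=a+c(b-a)$ and $\delta=1$. Choose integers $N_0$ and $s_0\ge2$ with $3N_0\le B(s_0)$. Define $s_{m+1}=s_m+N_m$. Let $N_{m+1}=2N_m$ if $6N_m\le B(s_{m+1})$, and $N_{m+1}=N_m$ otherwise. Then $3N_m\le B(s_m)$ for all $m$.

The indices at which $N_m$ doubles contribute at most $2/N_0$ to $\sum_m1/N_m$. At any other index, $1/N_m\le36\sum_{s_m\le t<s_{m+1}}B(t)^{-2}$. Therefore
\[
\sum_m\frac1{N_m}\le\frac2{N_0}+36\sum_{t\ge s_0}B(t)^{-2}.
\]
Put $\eps_m=8/(\eta N_m)$. Since $B\to\infty$, one can take $N_0$ and then $s_0$ so large that $\sum_m\eps_m\le\eta/32$.

Start from $(a,b,c)=(1,1-\eps_0,0)$ and idle until $s_0$. In the $N_m$ slots from $s_m$ on, run a cycle from level $\eps_m$ to level $\eps_{m+1}$. The total decrease of $a$ is at most $\eta/8$. Thus Lemma \ref{cycle} always applies, and $a,b\ge1/2$ throughout.

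For $s_m\le t<s_{m+1}$, the $B(t)$ slots from $t$ on contain all of cycle $m+1$, so $B$ is a gap bound. At a stationary point with $a,b>0$, both $\partial_ag$ and $\partial_bg$ would be nonpositive. But $\partial_ag+\partial_bg=1$. Hence no limit point is stationary. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}(b)}
Let $I_n=4^{-n}[1/2,1]$. Fix smooth functions $\chi,\psi_0$ with values in $[0,1]$, where $\chi$ is supported in $(0.6,0.9)$ and equals $1$ on $[0.7,0.8]$, and $\psi_0$ is supported in $(0.4,1.2)$ and equals $1$ on $[1/2,1]$. For $a>0$, define
\[
\psi(a)=\sum_{n\ge1}(-1)^n\beta_n\psi_0(4^na),\qquad
\omega'(a)=e^{-1/a}\Big(1-\sum_{n\ge1}(1-q_n)\chi(4^na)\Big),
\]
and set $\psi=\omega=0$ for $a\le0$. Choose $\beta_n>0$ decaying so fast that $\psi$ is $C^\infty$ and $|\psi'(a)|\le e^{-1/a}/2$. The numbers $q_n\in(0,1]$ are chosen below. For any choice, $\omega$ is $C^\infty$, with derivative bounds independent of the $q_n$. Let
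\[
g(a,\xi,\zeta)=\omega(a)+\xi\psi(a)+\zeta\xi(1-\xi),\qquad a,\xi\in[0,1],\quad\zeta\in[-1,1].
\]
For small $a>0$, a step of $a$ lowers it by a positive amount of at most $a/100$. Outside the intervals $I_n$, the amount is at least $\eta e^{-1/a}/2$.

Start at $a=4^{-n_0}$ and $\xi=\zeta=0$, with $n_0$ large and even. While $a\in I_n$, repeat the round $\xi,\zeta,a$. In these rounds $\xi$ rests at the endpoint against which $\psi(a)$ presses it, and $\zeta$ stays at $0$. When $a$ leaves $I_n$, update only $a$ until it enters $I_{n+1}$. Then update only $\xi$ until it reaches the opposite endpoint, and resume the rounds.

This transition takes at most $N_n$ steps, for some $N_n$ independent of all the $q_i$. On the other hand, the time needed to cross $4^{-n}[0.7,0.8]$ tends to infinity as $q_n\to0$. Choose $q_n$ so small that $B\ge2N_n+12$ from the last round in $I_n$ on. Then $B$ is a gap bound.

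The variable $\xi$ crosses $[0,1]$ infinitely often with steps tending to zero. Hence $(0,1/2,0)$ is a limit point. It is not stationary, since $\partial_\zeta g=1/4$ there. \hfill$\blacksquare$

\subsection{The objective for parts (c)--(e)}
Let $p=1/(1-\theta)\ge2$. Take two cells and two further variables $\xi\in[0,1]$ and $\zeta\in[-1,1]$. Define
\begin{equation}\label{hard}
g=G_{1+\xi}(a_1,b_1,c_1)+G_{2-\xi}(a_2,b_2,c_2)+\nu\,\xi\zeta .
\end{equation}
Part (c) uses $\nu=1$. Part (d) uses $\nu=0$, with the node $\zeta$ removed. Note that
\begin{equation}\label{force}
\partial_\xi g=(a_1^p-a_2^p)/p+\nu\zeta,\qquad\partial_\zeta g=\nu\xi .
\end{equation}

\begin{lem}\label{expo}
Both versions of \eqref{hard}, and the single cell $g=G_1$, have exponent $\theta$ on their boxes.
\end{lem}
\begin{IEEEproof}
Let $\bar z$ be stationary, let $z$ be near $\bar z$, and put $s=\res(z)$. It suffices to treat $s\le1$. A coordinate above its lower bound has $\partial_jg(z)\le s$, and an interior coordinate has $|\partial_jg(z)|\le s$. Any coordinate with $z_j\ne\bar z_j$ is interior. If such a coordinate has $\partial_jg(\bar z)\ne0$, then $s$ is bounded away from zero and \eqref{kl} is trivial. So assume that $z_j=\bar z_j$ whenever $\partial_jg(\bar z)\ne0$.

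Consider a cell with $\bar c>0$. Stationarity forces, in turn, $\bar b=0$, $\bar a>0$, $\bar c=3$, and $\bar a=1$. All three partial derivatives are then nonzero. The cell is therefore frozen, and contributes an affine function of $\xi$.

Consider next a cell with $\bar c=0$. Stationarity forces $\bar a=0$, so the cell contributes zero at $\bar z$. At $z$ it satisfies $a^{p-1}\le c+s$. Moreover,
\[
a^{p-1}\le2s,\qquad c(b-a)\le s^2 .
\]
Indeed, this is clear if $c=0$. If $c>0$, then $|b-a|\le s$. In that case, either $b>0$ and $c\le s$, or $b=0$, $a\le s$, and $c(b-a)\le0$. Since $p/(p-1)=1/\theta\le2$, the cell contributes at most $Cs^{1/\theta}$ to $F(z)-F(\bar z)$. Its contribution to $\partial_\xi g$ is $O(s)$ at $z$ and zero at $\bar z$.

The rest of $g$ is an affine function of $\xi$ plus $\nu\xi\zeta$. Its first-order increment from $\bar z$ vanishes by the freezing assumption, so its increment is $\nu(\xi-\bar\xi)(\zeta-\bar\zeta)$. If this is nonzero, both coordinates are interior and both partial derivatives vanish at $\bar z$. Then $|\xi-\bar\xi|=|\partial_\zeta g(z)|\le s$ and $|\zeta-\bar\zeta|\le|\partial_\xi g(z)|+O(s)=O(s)$. The increment is thus $O(s^2)$, which proves \eqref{kl}.
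\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm2}(c) and (d)}
The run is divided into stages with scales $r=r_04^{-n}$, $n\ge0$. A stage of scale $r$ begins in the state
\begin{equation}\label{state}
\xi=\zeta=0,\quad a_1\in[0.9r,r],\quad a_2\in[0.45r,0.5r],\quad\text{both cells ready at level }r^p .
\end{equation}
The initial point is chosen to satisfy \eqref{state} with $r=r_0$. Put $\kappa_0=(0.24^p-0.125^p)/p$, and fix an integer $M\ge\max\{2000,1/(\eta\kappa_0)\}$. Implied constants may depend on $p,\eta,M$, and $r_0$ is chosen small in terms of these.

All levels in a stage will be at most $r^p$. For small $r$, Lemma \ref{cycle} therefore applies as long as $a_1,a_2\in[r/16,r]$. A cycle starting at level $\eps$ takes $O(r^{p-1}/\eps)$ slots. If it also ends at level $\eps$, it lowers $a_i$ by between $2\eps$ and $4\eps$. The variable $\xi$ is updated only between cycles. A stage has the following phases, and all cycles in the first four keep the level $r^p$.
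\begin{enumerate}
\item Repeat the following round until $a_1\le r/4$: $M$ cycles of cell 1, one cycle of cell 2, and one step of $\xi$.
\item Perform $\lceil r^{1-p}/M\rceil$ rounds, each consisting of one cycle of each cell and $\lceil M^2/r\rceil$ steps of $\xi$.
\item Proceed as in phase 1 with the cells exchanged, until $a_2\le r/8$.
\item Proceed as in phase 2.
\item This phase is used only if $\nu=1$. Lower both levels to $r^{2p-1}$, using cycles with $\eps'=\max\{\eps/2,r^{2p-1}\}$. Then perform $\lceil r^{2-2p}/M\rceil$ rounds. Each consists of one cycle of each cell at that level, one step each of $\xi$ and $\zeta$, and $\lceil r^{-p}\rceil$ idle slots.
\item Bring both levels to $(r/4)^p$. This takes at most $\lceil2p\rceil$ cycles per cell if $\nu=0$, and one cycle per cell if $\nu=1$.
\end{enumerate}

\emph{The state is reproduced.} The intended decreases are those of $a_1$ to $r/4$ in phase 1 and of $a_2$ to $r/8$ in phase 3. For either cell, the other decreases are bounded as follows. The overshoot of the target is at most $4Mr^p$. Phases 1 and 3 have at most $r^{1-p}/(2M)+1$ rounds each, so the phase devoted to the other cell costs at most $2r/M+4r^p$. The rounds of each of phases 2, 4, and 5 cost at most $4r/M+4r^p$. The changes of level cost $O(r^p)$, by a geometric sum. For small $r$, the total is at most
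\[
14r/M+O(r^p)\le r/100 .
\]
By induction along the stage, $a_1$ and $a_2$ stay in $[r/16,r]$. They end in $[0.24r,0.25r]$ and $[0.115r,0.125r]$, respectively.

The variable $\zeta$ is not updated in phases 1--4. In phase 2, $a_1\le0.25r$ and $a_2\ge0.44r$. By \eqref{force}, each step raises $\xi$ by at least $\eta\kappa_0r^p$ or takes it to $1$. There are at least $Mr^{-p}$ such steps, so phase 2 ends with $\xi=1$. In phase 4, $a_1\ge0.24r$ and $a_2\le0.125r$, so the same count returns $\xi$ to $0$. In phase 5, $\partial_\xi g>0$ and $\partial_\zeta g=0$, so $\xi$ and $\zeta$ remain at $0$. Thus the stage ends in the state \eqref{state} with $r/4$ in place of $r$.

\emph{Part (d).} Let $\nu=0$. Every round updates all nodes and takes $O(1/r)$ slots, and phase 6 also takes $O(1/r)$ slots. From any slot $t$ of the stage, all nodes therefore update within $O(1/r)$ slots. Phase 2 of the preceding stage shows that $t\ge(4r)^{-p}$. Hence there is a gap bound $O(t^{1/p})=O(t^{1-\theta})$. Since $\xi$ takes both values $0$ and $1$ in every stage, the iterates do not converge.

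\emph{Part (c).} Let $\nu=1$. Phases 1--4 have $O(r^{1-p})$ rounds, and so take $O(r^{-p})$ slots in total. The changes of level also take $O(r^{-p})$ slots, by a geometric sum. Each round of phase 5 updates all nodes and takes $\Theta(r^{-p})$ slots. From any slot $t$ of the stage, all nodes therefore update within $O(r^{-p})$ slots. Phase 5 of the preceding stage shows that $t\ge(4r)^{2-3p}/M$. Hence there is a gap bound
\[
O\big(t^{p/(3p-2)}\big)=O\big(t^{1/(1+2\theta)}\big).
\]
All cell variables tend to zero. The iterates at the end of phase 2 thus converge to a point with $\xi=1$ and $\zeta=0$. There $\zeta$ is interior and $\partial_\zeta g=1$, so this limit point is not stationary.

In both parts, Lemma \ref{expo} supplies the exponent. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}(e)}
Take the single cell $g=G_1$ with $p=1/(1-\theta)>2$, which has exponent $\theta$ by Lemma \ref{expo}. Let $\beta=\gamma(p-2)/(1-2\gamma)>0$, and use stages with scales $r=r_02^{-n}$ for small $r_0$. A stage begins with $a\in[0.9r,r]$ and the cell ready at level $r^{p-1+\beta}$. Run cycles at that level until $a\le r/2$. Then use a bounded number of cycles to reach level $(r/2)^{p-1+\beta}$. The levels are $o(r^{p-1})$, so Lemma \ref{cycle} applies and the starting conditions of the next stage hold.

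Add $\lceil r^{-\beta}\rceil$ idle slots to each cycle. A stage then has $\Theta(r^{2-p-\beta})$ cycles of $\Theta(r^{-\beta})$ slots each. After the first stage, it follows that
\[
t=\Theta\big(r^{-(p-2+2\beta)}\big)=\Theta\big(r^{-(p-2)/(1-2\gamma)}\big),
\]
and there is a gap bound $O(r^{-\beta})=O(t^\gamma)$. Finally, $F(z^t)=a^p/p+O(r^{2p-2+\beta})=\Theta(r^p)$ and $F^\star=0$. Since $p/(p-2)=1/(2\theta-1)$, this is the stated rate. \hfill$\blacksquare$

\end{document}
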